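# QUADRATIC CONVERGENCE WITHOUT ROBINSON'S CONDITION FOR CONCAVE ANALYTIC MAPPINGS ON RIEMANNIAN MANIFOLDS WITH VALUES IN A SPECTRAHEDRAL CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a complete analytic Riemannian manifold of dimension $m$, let $K$ be a cone defined by a linear matrix inequality of order $n$, and let $f$ be analytic and $K$-concave along geodesics. A Newton-type method is constructed which converges R-quadratically to a solution of $f(p)\in K$ whenever one exists. No constraint qualification, error bound or isolatedness is assumed. Each step uses $O((m+n)^7)$ evaluations, however degenerate the solution is. As applications, we obtain the same result for geodesically convex analytic programs with attained minimum, and R-quadratic convergence at polynomial arithmetic cost per step for every semidefinite program with attained minimum. Real arithmetic and geodesics are taken to be exact. The number of steps preceding the quadratic phase is finite, but no bound on it is given.

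## 1. INTRODUCTION

Systems of scalar or matrix inequalities can be written as the problem of finding $p^*\in M$ with
$$f(p^*)\in K, \tag{1.1}$$
where $K$ is a closed convex cone. Robinson [19] adapted Newton's method to (1.1) in Banach spaces. Following the Kantorovich and Smale theories for equations on manifolds [5, 8], Wang, Huang and Li [23] studied its Riemannian form.

**Algorithm A.** Given $p_k$, let $v_k$ be the shortest vector with $f(p_k)+Df(p_k)v_k\in K$, and put $p_{k+1}=\exp_{p_k}v_k$.

Their theorems rest on *Robinson's condition*, that $Df(p)T_pM-K$ is the whole target space. It fails in simple convex examples. For even $d$, the system
$$x_{j+1}\ge x_j^d\quad(1\le j<m),\qquad x_m\le 0 \tag{1.2}$$
has only the zero solution, but there are points at distance about $s$ from it with residual $s^{d^{m-1}}$. Thus the Łojasiewicz exponent can be exponential in the dimension when $d=2$, and it is unbounded in fixed dimension.

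There are several approaches to fast convergence at degenerate solutions. The LP-Newton method [7] assumes a Lipschitz error bound. Regularized Newton methods admit certain Hölder bounds, with an order that depends on the exponent [15]. For equations, Schröder's iteration [20] treats multiple zeros in one variable, and deflation treats isolated multiple zeros in several variables [9, 10, 14, 16]. The cost bounds for deflation grow with the multiplicity; the overhead in [14] is roughly its square. Semiregular zeros are treated in [24], and zeros of corank one in [11].

For semidefinite programs, the classical superlinear results assume strict complementarity [17]. Degenerate instances have been studied through facial reduction [3], Hölder error bounds [22] and polynomial certificates [13]. Real algebraic algorithms reach accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ operations, but their bounds contain a factor exponential in the dimension [18].

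We show here that, under geodesic concavity, degeneracy does not affect the number of evaluations needed to double the precision. For analytic $K$-concave $f$ and a spectrahedral cone $K$ of order $n$, solvability of (1.1) is enough to obtain
$$d(p_k,p^*)\le \left(\tfrac12\right)^{2^{k-k_0}-1}\quad\text{for all }k\ge k_0, \tag{1.3}$$
with $O((m+n)^7)$ evaluations per step and an absolute implied constant (Theorem 4.1). Theorem 4.2 extends this to convex minimization. For polynomial data, the arithmetic cost per step is polynomial in the dimensions, the cost of evaluation and the *logarithm* of the degree (Corollary 4.1). We know of no published method with these properties. The bounds concern the asymptotic cost: $k_0$ depends on the problem, and our way of reaching the quadratic phase is an exhaustive search.

The proof has three parts. First, the set of approximate solutions is shown to determine a flag in the tangent space and a flag in $\mathbb R^n$. This is a matrix-valued Riemannian analogue of Schulz's normal form for convex functions [21], and is related to the estimates in [22]. Second, the solution and these flags together form a regular zero of a small system of Taylor coefficients. The idea that a canonical flag cannot be moved by a symmetry goes back to Kempf [12]. Third, Richardson extrapolation recovers each of these coefficients from at most $30n$ function values, whatever its order.

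## 2. NOTIONS AND PRELIMINARIES

Throughout, $M$ is a complete connected $m$-dimensional manifold with a real-analytic Riemannian metric and a fixed countable analytic atlas. Parallel transport along $s\mapsto\exp_p(sv)$, $0\le s\le1$, is denoted by $P_{p,v}$.

**Definition 2.1.** The cone $K$ is *spectrahedral of order $n$* if $K=\{y\mid\mathcal S(y)\succeq0\}$, where $\mathcal S$ is a linear map into the symmetric $n\times n$ matrices. We put $F:=\mathcal S\circ f$. The map $f$ is *$K$-concave on an open set $U$* if
$$F(c(s))\succeq(1-s)F(c(0))+sF(c(1))$$
for every geodesic $c:[0,1]\to U$ and every $s\in[0,1]$.

Polyhedral, second-order and semidefinite cones, and their products, are spectrahedral. Problem (1.1) becomes $F(p^*)\succeq0$.

An *evaluation* is one value of $F$, of the exponential map, of the parallel transport of a frame, or of a chart (which may report that the point is outside its domain). An *operation* is an exact arithmetic operation, a comparison, or a rational power of a positive number. Powers are eliminated in Section 4.3.

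An *arc* is a convergent power series in $t^{1/Q}$, for some integer $Q\ge1$, considered for small $t>0$. We use two known results. The first combines subanalytic selection with Puiseux's theorem [2, 6]; the second is [4, Theorem 1.6].

**Lemma 2.1.** *Let $\Omega$ be a bounded subanalytic subset of $\mathbb R\times\mathbb R^m$ whose fibres $\Omega_t$ are nonempty and compact for small $t>0$. Let $g$ be analytic near $\overline\Omega$. Then $\max_{\Omega_t}|g(t,\cdot)|$ is attained along an arc. In particular, for small $t$ this maximum is either zero or comparable to $t^a$ for a rational $a\ge0$.*

**Lemma 2.2.** *A closed, connected, locally convex subset of $M$ has a dense, relatively open subset which is a totally geodesic submanifold.*

Give variables $y_\alpha$ rational weights $\omega_\alpha\ge0$, and write
$$t^\omega:=\operatorname{diag}(t^{\omega_\alpha}),\qquad [y]:=\max_{\omega_\alpha>0}|y_\alpha|^{1/\omega_\alpha}.$$
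An analytic germ $g$ at $0$ has *order at least $\nu$* if all its monomials have weight at least $\nu$. For $\nu>0$, grouping monomials by weight shows that this is equivalent to each of the following conditions:

- $g(t^\omega y)=O(t^\nu)$ as $t\downarrow0$, for every $y$ near $0$;
- $g(y)=O([y]^\nu)$ near $0$.

An analytic map germ taking $0$ to $0$ is *filtered* if each component has order at least the weight of the corresponding target variable.

**Lemma 2.3.** *Compositions of filtered germs are filtered. If a filtered germ from a weighted space to itself has invertible derivative at $0$, then its inverse is filtered.*

*Proof.* A germ $H$ is filtered exactly when $[H(y)]=O([y])$, which gives the first assertion. For the second, write $H=L+H_2$ with $L=DH(0)$. The matrix $L$ is block triangular with respect to the weights, so $L^{-1}$ is filtered. The Taylor series of $H^{-1}$ is the coefficientwise limit of the iteration $G\mapsto L^{-1}(\mathrm{id}-H_2\circ G)$ started at $0$, and all the iterates are filtered. ∎

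The method acts on *states* $z=(p,R,A)$, where $p\in M$, $R:\mathbb R^m\to T_pM$ is a linear isomorphism, and $A\in GL_n(\mathbb R)$. Put
$$F_z(x):=A\,F(\exp_p(Rx))\,A^T.$$
For $\vartheta=(\theta,B,\xi)\in\mathbb R^m\times\mathbb R^{m\times m}\times\mathbb R^{n\times n}$, define the move
$$z\cdot\vartheta:=\big(\exp_p(R\theta),\;P_{p,R\theta}R(I+B),\;(I+\xi)A\big). \tag{2.1}$$

Let rational numbers $u_1,\dots,u_m\ge1$ and $w_1,\dots,w_n\ge0$ be given. We assign weight $u_j$ to $x_j$ and $\theta_j$, weight $(u_j-u_k)_+$ to $B_{jk}$, and weight $(w_a-w_b)_+$ to $\xi_{ab}$. The weight of a coordinate $\vartheta_\alpha$ is written $\omega_\alpha$. The number $N$ of such coordinates with positive weight is at most $(m+n)^2$. Let $X_\mu\subset\mathbb R^m$ be the span of the coordinate vectors with $u_j=\mu$.

**Definition 2.2.** Let $\tau>0$. A *$\tau$-curve* is a polynomial map of one of the forms
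$$\chi(r,\sigma)=\sum_{j\ge1}r^jv_j,\qquad v_j\in X_{j\tau},\quad \mu:=\tau, \tag{2.2}$$
$$\chi(r,\sigma)=r\sum_{i=0}^m\sigma^iv_i,\qquad v_i\in X_{\mu-i\tau},\quad \mu\ge\tau. \tag{2.3}$$
A *test of weight $\tau$* is a Taylor coefficient
$$\Phi(z)=[r^J\sigma^i]\,F_z(\chi(r,\sigma))_{ab},\qquad 0\le i<2n,\quad J\mu-i\tau=w_a+w_b-\tau. \tag{2.4}$$
For $\tau=1$ we also admit *chart tests* $\Phi(z)=g(p)-c$, where $g$ is a coordinate of a chart and $c$ is rational.

Let $\kappa_1,\dots,\kappa_{15}$ solve the Vandermonde system $\sum_l\kappa_l\,l^k=\delta_{k0}$, $|k|\le7$. Given $t>0$, put $\rho=t^{\tau/2}$ and $\eta=\rho^{J+8}$. We approximate (2.4) by
$$\widetilde\Phi(z,t):=\sum_{l=1}^{15}\frac{\kappa_l}{(l\rho)^J\,i!\,\eta^i}\sum_{k=0}^i(-1)^{i-k}\binom ik F_z(\chi(l\rho,k\eta))_{ab}. \tag{2.5}$$
For a chart test, $\widetilde\Phi:=\Phi$.

A *scheme* consists of the weights $u,w$, a positive integer $C$, and, for each $\alpha$ with $\omega_\alpha>0$, a test $\Phi_\alpha$ of weight $\omega_\alpha$ with rational data. There are countably many schemes. A scheme plays the part that the multiplicity plays in Schröder's iteration.

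**Algorithm 2.1.** Let a scheme, a state $z_0$ and $t_0>0$ be given. Step $k$ begins with $z=z_k$ and $t=t_k$. For each distinct positive value $\gamma$ of the $\omega_\alpha$, in increasing order, do the following.

(i) Put $\Lambda=\{\alpha\mid\gamma\le\omega_\alpha<2\gamma\}$. With $e_\beta$ the coordinate vectors, compute for $\alpha,\beta\in\Lambda$
$$\tilde y_\alpha=\widetilde\Phi_\alpha(z,t),\qquad \widetilde G_{\alpha\beta}=t^{-2\gamma}\big(\widetilde\Phi_\alpha(z\cdot t^{2\gamma}e_\beta,t)-\tilde y_\alpha\big).$$

(ii) Put $\Delta=-\widetilde G^{-1}\tilde y$, extended by zero outside $\Lambda$, and replace $z$ by $z\cdot\Delta$.

The final state is $z_{k+1}=(p_{k+1},R_{k+1},A_{k+1})$, and $t_{k+1}:=Ct_k^2$.

A step has at most $N$ stages. Each stage applies (2.5) at most $N(N+1)$ times, and each application takes at most $30n$ values of $F$. Hence, for every scheme, a step costs
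$$O((m+n)^7)\ \text{evaluations and}\ O((m+n)^9)\ \text{operations}. \tag{2.6}$$

## 3. CONVERGENCE CRITERION

In this section $K$ is spectrahedral of order $n$, and $f$ is analytic on $M$ and $K$-concave on an open set $U$ that meets the solution set $S$ of (1.1). Implied constants may depend on the problem.

Apply Lemma 2.2 to the intersection of $S$ with a small closed ball in $U$ centred at a solution. We obtain $p^*\in S\cap U$ near which $S$ is a totally geodesic submanifold. Some coordinates of a chart restrict to a coordinate system on this submanifold. After moving $p^*$ slightly in $S$, we may assume that their values at $p^*$ are rational.

We work in normal coordinates $x$ at $p^*$, in which $S$ is locally a linear subspace $T$. By compactness and Lemma 2.1, there is an integer $\ell\ge1$ such that, on a fixed small ball,
$$F(x)+\varepsilon I\succeq0\ \Longrightarrow\ \operatorname{dist}(x,T)=O(\varepsilon^{1/\ell}). \tag{3.1}$$
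For small $t>0$, put
$$\Omega_t:=\{x\mid\|x\|\le t,\ F(x)+t^{2\ell}I\succeq0\}.$$
These sets increase with $t$, are geodesically convex, and contain a ball about $0$ of radius comparable to $t^{2\ell}$.

For a linear form $\lambda\ne0$ and a vector $q\in\mathbb R^n\setminus\{0\}$, Lemma 2.1 defines rational numbers $u(\lambda)\in[1,2\ell]$ and $w(q)\in[0,\ell]$ by
$$\max_{\Omega_t}|\lambda|\asymp t^{u(\lambda)},\qquad \max_{\Omega_t}q^T(F+t^{2\ell}I)q\asymp t^{2w(q)}. \tag{3.2}$$
By the triangle inequality, the superlevel sets of $u$ and of $w$, with $0$ added, are flags of subspaces. Choose orthonormal bases adapted to these flags, and let $u_j$ and $w_a$ be the values on the basis elements. The value on a linear combination is then the least weight that occurs in it.

We use these bases as coordinates from now on. They define a state $z^*$ over $p^*$ with $F_{z^*}=F$. A form vanishing on $T$ has $u\ge2$ by (3.1), and every other form has $u=1$. Hence
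$$X_1=T. \tag{3.3}$$

Let $\pi$ be the orthogonal projection onto $X_1$. Let $\operatorname{mid}(x,y)$ be the geodesic midpoint, which is analytic near $(0,0)$. Finally, let $\Omega_0$ be the set of limits $\lim_{t\downarrow0}t^{-u}x(t)$ over all arcs with $x(t)\in\Omega_t$. It is bounded by (3.2).

**Lemma 3.1.** *No nonzero polynomial vanishes on $\Omega_0$. Consequently, $F_{ab}$ has order at least $w_a+w_b$, and $\operatorname{mid}$ is filtered.*

*Proof.* If an arc $x(t)$ lies in $\Omega_t$, so do $sx(t)$ and $x(st)$ for $0<s\le1$. Thus $\Omega_0$ is stable under $x\mapsto sx$ and $x\mapsto s^ux$. Its real Zariski closure $\mathcal V$ is therefore stable under $s^u$ and under multiplication by all real scalars.

Let $x_0,y_0\in\Omega_0$ come from arcs $x(t),y(t)$. For each $s\in[0,1]$, convexity shows that
$$t^{-u}\operatorname{mid}(sx(t),sy(t))$$
tends to a point $\psi(s)\in\Omega_0$. Since $x(t),y(t)=O(t)$ and $u_j\le2\ell$, this expression is a polynomial in $s$ of degree at most $2\ell$, up to $o(1)$. Its coefficients therefore converge, and $\psi$ is a polynomial with $\psi(0)=0$ and $\psi'(0)=(x_0+y_0)/2$. As $\psi(s)/s\in\mathcal V$, we get $x_0+y_0\in\mathcal V$. Taking Zariski closures in each argument shows that $\mathcal V$ is a linear subspace.

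Suppose that $\mathcal V$ is proper. Being stable under $s^u$, it is annihilated by a nonzero form $\lambda$ whose variables all have the same weight. An arc maximizing $|\lambda|$ in (3.2) gives a point of $\Omega_0$ where $\lambda\ne0$. This contradiction proves the first assertion.

Now let $g$ be analytic and $O(t^\nu)$ on $\Omega_t$. If its lowest weighted-homogeneous part had weight below $\nu$, that part would vanish on $\Omega_0$. So $g$ has order at least $\nu$. The same argument applies on $\Omega_t\times\Omega_t$. Positive semidefiniteness and (3.2) give $F_{ab}=O(t^{w_a+w_b})$ on $\Omega_t$, and convexity gives $\operatorname{mid}_j=O(t^{u_j})$ on $\Omega_t\times\Omega_t$. ∎

We may therefore define
$$F_0(x):=\lim_{t\downarrow0}t^{-w}F(t^ux)t^{-w},\qquad \operatorname{mid}_0(x,y):=\lim_{t\downarrow0}t^{-u}\operatorname{mid}(t^ux,t^uy).$$
Both are polynomial maps. We have $F_0(s^ux)=s^wF_0(x)s^w$ and $F_0(0)\succeq0$. The map $\operatorname{mid}_0$ commutes with $s^u$, preserves $\Omega_0$, and satisfies
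$$\operatorname{mid}_0(x,0)=\tfrac12x,\qquad \pi\operatorname{mid}_0(x,y)=\tfrac12\pi(x+y).$$
Writing $\mathcal A:=DF_0(0)$ and passing to the limit in the concavity inequalities, we obtain
$$F_0(\operatorname{mid}_0(x,y))\succeq\tfrac12\big(F_0(x)+F_0(y)\big),\qquad F_0(x)\preceq F_0(0)+\mathcal Ax. \tag{3.4}$$
Let $E:=\lim t^{2\ell}t^{-2w}$, the diagonal projection onto the indices with $w_a=\ell$.

**Lemma 3.2.** *The following assertions hold.*

(i) *There is $\bar x$ with $\|\pi\bar x\|<1$ and $F_0(\bar x)+E\succ0$.*

(ii) *If $F_0(x)\succeq0$ and $\pi x=0$, then $x=0$.*

*Proof.* (i) On $\Omega_0$ we have $F_0+E\succeq0$ and $\|\pi x\|\le1$. Choose $c\in\Omega_0$ for which $\mathcal N:=\ker(F_0(c)+E)$ has least dimension. Applying (3.4) to $\operatorname{mid}_0(c,x)$ shows that $\mathcal N\subset\ker(F_0(x)+E)$ for every $x\in\Omega_0$. For $0<s\le1$,
$$F_0(s^uc)+E\succeq s^w(F_0(c)+E)s^w,$$
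and so $s^w\mathcal N\subset\mathcal N$. If $\mathcal N\ne0$, it therefore contains a vector $q\neq0$ supported on indices of one weight. A maximizing arc for $q$ in (3.2) gives $x\in\Omega_0$ with $q^T(F_0(x)+E)q>0$, which is impossible. Hence $\mathcal N=0$, and we take $\bar x=c/2=\operatorname{mid}_0(c,0)$.

(ii) For $s>0$, put $y_s=\operatorname{mid}_0(s^ux,\bar x)$. Then $\|\pi y_s\|<1$, and $F_0(y_s)+E\succ0$ by (3.4). Thus $t^uy_s\in\Omega_t$ for all sufficiently small $t$, so $y_s\in\Omega_0$. Since $\Omega_0$ is bounded,
$$0=\lim_{s\to\infty}s^{-u}y_s=\lim_{s\to\infty}\operatorname{mid}_0(x,s^{-u}\bar x)=\tfrac12x.\qquad∎$$

We parametrize the states near $z^*$ by $\vartheta\mapsto z^*\cdot\vartheta$ and write $F_\vartheta$ for $F_{z^*\cdot\vartheta}$. Define $\vartheta*\Delta$ by $(z^*\cdot\vartheta)\cdot\Delta=z^*\cdot(\vartheta*\Delta)$. We have
$$F_\vartheta(x)=(I+\xi)F(\Theta(\vartheta,x))(I+\xi)^T, \tag{3.5}$$
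where $\Theta(\vartheta,x)$ is the coordinate vector of $\exp_p(Rx)$. The next lemma shows that curvature cannot disturb the weights.

**Lemma 3.3.** *The maps $\Theta$ and $(\vartheta,\Delta)\mapsto\vartheta*\Delta$ are filtered, and $F_\vartheta(x)_{ab}$ has order at least $w_a+w_b$ in $(\vartheta,x)$.*

*Proof.* The geodesic equation gives
$$\operatorname{mid}(x,x+v)=x+\tfrac12v+\tfrac18\Gamma_x(v,v)+O(\|v\|^3).$$
By Lemma 3.1, the Christoffel symbol $\Gamma^j_{kl}$ thus has order at least $u_j-u_k-u_l$. Hence the rescaled connections
$$\Gamma^t_x(v,v'):=t^{-u}\Gamma_{t^ux}(t^uv,t^uv')$$
are uniformly bounded on the unit ball. For initial data in a fixed small ball, their geodesics exist on $[0,1]$. These geodesics, the parallel transports along them and the inverse transports are bounded uniformly in $t$.

Rescale points and tangent vectors by $t^{-u}$, conjugate $R,B$ by $t^{-u}$, and conjugate $A,\xi$ by $t^{-w}$. This turns (2.1) and the definition of $\Theta$ into the same formulas for $\Gamma^t$. By the choice of $\omega$, the rescaled entries of $t^\omega\vartheta$ are no larger in modulus than those of $\vartheta$. So, for small $\vartheta,\Delta,x$, the rescaled entries of $(t^\omega\vartheta)*(t^\omega\Delta)$ and of $\Theta(t^\omega\vartheta,t^ux)$ remain bounded as $t\downarrow0$. Both maps are therefore filtered. The last assertion follows from (3.5) and Lemma 3.1. ∎

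The coefficient in (2.4) involves only monomials in $x$ of weight $J\mu-i\tau$. By Lemma 3.3, a test of weight $\tau$ consequently has order at least $\tau$ in $\vartheta$. The same is true of chart tests that vanish at $p^*$.

**Lemma 3.4.** *There are tests $\Phi_\alpha$ of weights $\omega_\alpha>0$, with rational data and vanishing at $z^*$, such that for each $\tau>0$ the matrix*
$$\big(\partial\Phi_\alpha/\partial\vartheta_\beta(0)\big)_{\omega_\alpha=\omega_\beta=\tau}$$
*is invertible.*

*Proof.* Let $(\theta,B,\xi)$ be supported on coordinates of weight $\tau$. Suppose that it is annihilated by the differential of every test of weight $\tau$ that vanishes at $z^*$. It suffices to show that it is zero. We can then select a basis of test differentials and perturb the curve coefficients to rational values.

Put $\mathcal DH:=\xi H+H\xi^T$. The derivative of (3.5) at $\vartheta=0$ in the given direction is $\mathcal DF+DF\,V$, where $V$ is a vector field with $V(0)=\theta$. If $\theta=0$, then $V(x)=Bx$. By Lemma 3.3, the component $V_j$ has order at least $u_j-\tau$. Let $V_0$ consist of the terms of exactly these weights, and set
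$$h:=\mathcal DF_0+DF_0\,V_0.$$
The entry $h_{ab}$ is the part of weight $w_a+w_b-\tau$ of the derivative. Our supposition and homogeneity give
$$h(\chi(r,\sigma))\equiv0\pmod{\sigma^{2n}}\quad\text{for every $\tau$-curve }\chi. \tag{3.6}$$

*Step 1: $\theta=0$.* For $\tau<1$ there is nothing to prove. For $\tau=1$, use (3.3) and the chart tests.

For $\tau>1$, let $\chi(r)$ be the integral curve of $V_0$ through $0$. Homogeneity gives $\chi(s^\tau r)=s^u\chi(r)$, so its Taylor series has the form (2.2). In particular, $\pi\chi=0$. By (3.6), $(F_0\circ\chi)'=-\mathcal D(F_0\circ\chi)$, whence
$$F_0(\chi(r))=e^{-r\xi}F_0(0)e^{-r\xi^T}\succeq0.$$
Lemma 3.2(ii) gives $\chi=0$, and so $\theta=\chi'(0)=0$.

*Step 2: a degree bound.* Now $V_0(x)=Bx$. Applying (3.6) to $\chi=r\sigma v$, with $v$ in any weight space, yields
$$\mathcal DF_0(0)=0,\qquad \mathcal D\mathcal A=-\mathcal AB. \tag{3.7}$$
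Both $B$ and $\xi$ raise weights by $\tau$, so they are nilpotent. Let $\beta<m$ and $\delta<n$ be the largest nonnegative integers with $B^\beta\ne0$ and $\xi^\delta\ne0$. Then
$$\mathcal D^{2\delta}H=\binom{2\delta}{\delta}\xi^\delta H(\xi^\delta)^T,\qquad \mathcal D^{2\delta+1}=0. \tag{3.8}$$
Let $F_0^{(J)}$ be the part of $F_0$ of ordinary degree $J$. We claim that, for $c$ in any weight space,
$$F_0^{(J)}(B^\beta c)=0\quad\text{whenever }\beta J>2\delta. \tag{3.9}$$

Take $v_i=B^{\beta-i}c/(\beta-i)!$ for $i\le\beta$ in (2.3), and $v_i=0$ otherwise. This is a $\tau$-curve because $\beta\ge1$, and $\chi(s^\beta,1/s)=e^{sB}c$. Write
$$F_0^{(J)}(e^{sB}c)=\sum_{k=0}^{\beta J}H_ks^k.$$
The degree-$J$ part of $h$, evaluated at $e^{sB}c$, is $(\mathcal D+d/ds)\sum_kH_ks^k$. By (3.6), its coefficients of $s^{\beta J-i}$ vanish for $i<2n$. Hence
$$(k+1)H_{k+1}=-\mathcal DH_k\qquad(\beta J-2\delta-1\le k<\beta J).$$
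By (3.8), $H_{\beta J}=0$, which is (3.9).

*Step 3: $B=0$ and $\xi=0$.* If $\beta>2\delta$, choose $c$ in a weight space with $v=B^\beta c\ne0$. Then $\pi v=0$, and $F_0(v)=F_0(0)\succeq0$ by (3.9). This contradicts Lemma 3.2(ii). Thus $\beta\le2\delta$.

Suppose that $\delta\ge1$. By Lemma 3.2(i) and (3.4),
$$Z:=F_0(0)+\mathcal A\bar x+E\succ0.$$
As $\xi E=0$, equations (3.7) and (3.8) show that
$$\mathcal AB^{2\delta}\bar x=\mathcal D^{2\delta}Z$$
is positive semidefinite and nonzero. In particular, $\beta=2\delta$.

Let $\bar w$ be the largest weight of an index at which this matrix has a nonzero diagonal entry. Its rows of larger weight vanish. Its part with $w_a+w_b=2\bar w$ is therefore a nonzero positive semidefinite diagonal block. Since $\mathcal A$ maps $X_\mu$ into the entries with $w_a+w_b=\mu$, this part equals $\mathcal Av$, where $v=B^\beta c$ and $c$ is one weight component of $\bar x$.

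By (3.9), all terms of degree at least two in $F_0$ vanish at $v$. So $F_0(v)=F_0(0)+\mathcal Av\succeq0$, while $v\ne0$ and $\pi v=0$. This again contradicts Lemma 3.2(ii). Hence $\delta=\beta=0$. ∎

Thus the system $\Phi_\alpha=0$ on the manifold of states satisfies Robinson's condition at $z^*$. Its equations may involve derivatives of very high order, which is why we use (2.5).

**Lemma 3.5.** *If $\Phi$ is a test of weight $\tau$, $\vartheta$ is near $0$, and $[\vartheta]=O(t)$, then*
$$\widetilde\Phi(z^*\cdot\vartheta,t)=\Phi(z^*\cdot\vartheta)+O(t^{4\tau}).$$

*Proof.* Write $[\sigma^i]F_\vartheta(\chi(r,\sigma))_{ab}=\sum_jc_jr^j$. The divided difference in (2.5) approximates this function with error $O(\eta)$. Therefore
$$\widetilde\Phi=\sum_{k\ge-J}c_{J+k}\rho^k\sum_l\kappa_l\,l^k+O(\rho^8).$$
For $k\ge0$, Lemma 3.3 shows that $c_{J-k}$ has order at least $\tau+k\mu\ge k\tau$ in $\vartheta$. Hence $c_{J-k}\rho^{-k}=O(\rho^k)$. In the displayed sum, the terms with $k\le-8$ are thus $O(\rho^8)$. By analyticity, so is the sum of the terms with $k\ge8$. The remaining terms sum to $c_J=\Phi$. ∎

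The main result on local convergence follows.

**Theorem 3.1.** *Let $K$ be spectrahedral of order $n$. Suppose that $f$ is analytic, and $K$-concave on an open set $U$ containing a solution of (1.1). Then there are a solution $p^*\in U$, a state $z^*$ over it, and a scheme with the following property.*

*For every sufficiently small $t_0>0$, there is a neighbourhood of $z^*$ from every state $z_0$ of which Algorithm 2.1 is well defined. With $\epsilon_k:=(Ct_0)^{2^k}$,*
$$d(p_k,p^*)\le\epsilon_k,\qquad F(p_{k+1})+\epsilon_kI\succeq0, \tag{3.10}$$
*and each update in step $k$ moves the base point along a geodesic of length at most $\epsilon_k/N$. Each step has cost (2.6).*

*Proof.* Use the tests of Lemma 3.4. Put $y_\alpha=\Phi_\alpha$ when $\omega_\alpha>0$, and $y_\alpha=\vartheta_\alpha$ otherwise. The map $\vartheta\mapsto y$ is filtered. Its derivative $G^*$ at $0$ is block triangular with invertible diagonal blocks. By Lemma 2.3, $y$ is a coordinate system and $[y]\asymp[\vartheta]$.

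In these coordinates a move is a filtered map $Y(y,\Delta)$, by Lemma 3.3. It satisfies $Y(y,0)=y$ and $\partial_\Delta Y(0,0)=G^*$.

Consider one step, with $t$ small, $[y]\le t$, and the weight-zero coordinates in a fixed small ball. Let $\gamma_1<\gamma_2<\cdots$ be the positive weights, and put $\gamma_0=0$. We prove by induction that, after stage $l$,
$$y_\alpha=\begin{cases}O(t^{2\omega_\alpha}),&0<\omega_\alpha\le\gamma_l,\\[2pt] O(t^{\max\{\omega_\alpha,\,2\gamma_l\}}),&\omega_\alpha>\gamma_l.\end{cases} \tag{3.11}$$
This holds for $l=0$.

At stage $l$, put $\gamma=\gamma_l$ and $G=\partial_{\Delta_\Lambda}Y_\Lambda(y,0)$. Since $\omega_\beta<2\gamma$ for $\beta\in\Lambda$, all the trial states satisfy $[y]=O(t)$. Lemma 3.5 gives
$$\tilde y=y_\Lambda+O(t^{4\gamma}),\qquad \widetilde G=G+O(t^{2\gamma}). \tag{3.12}$$
Thus $\widetilde G$ is close to the invertible matrix $G^*_{\Lambda\Lambda}$. By the induction hypothesis,
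$$\|\Delta\|=O(t^{\max\{\gamma,\,2\gamma_{l-1}\}}). \tag{3.13}$$

We also need a weighted estimate. Because $Y$ is filtered, $G_{\alpha\beta}=O(t^{\omega_\alpha-\omega_\beta})$. The same bound holds for $\widetilde G$, since $\omega_\alpha-\omega_\beta<\gamma$ on $\Lambda$. So $t^{-\omega}\widetilde Gt^\omega$ is bounded. Its determinant equals $\det\widetilde G$, which is bounded away from zero, and hence its inverse is bounded. It follows that $\Delta_\alpha=O(t^{\omega_\alpha})$.

Let $y'=Y(y,\Delta)$. The weighted estimate gives $y'_\alpha=O(t^{\omega_\alpha})$, which proves (3.11) for $\omega_\alpha\ge2\gamma$. By (3.12) and (3.13),
$$y'_\Lambda=y_\Lambda+G\Delta+O(\|\Delta\|^2)=O(t^{2\gamma}).$$
For $0<\omega_\alpha\le\gamma_{l-1}$, we have $y'_\alpha=y_\alpha+O(\|\Delta\|)=O(t^{2\omega_\alpha})$. This completes the induction.

After the last stage, $[y]\le C_0t^2$ for a constant $C_0$, and the weight-zero coordinates have changed by $O(t^{\gamma_1})$. Take $C\ge C_0$, let $t_0$ be small, and let $z_0$ be close enough to $z^*$ that $[y(z_0)]\le t_0$. Since $\sum_kt_k^{\gamma_1}$ is small, the weight-zero coordinates stay in the prescribed ball. Therefore $[y(z_k)]\le t_k$ for all $k$.

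As all $u_j\ge1$, the distance to $p^*$, the residual and the lengths of the updates in step $k$ are $O(t_k)$. The implied constants do not depend on $C$, and $Ct_k=\epsilon_k$. A sufficiently large $C$ gives the assertions. ∎

## 4. SPECIAL CASES AND APPLICATIONS

We give three applications. The first removes the need to know the scheme or an initial state. The second concerns convex minimization, and the third polynomial data and semidefinite programming.

### 4.1. Convergence without prior information

**Theorem 4.1.** *For each $M$ and $n$, there is one algorithm with cost (2.6) per step and the following property. For every $K$ and $f$ satisfying the hypotheses of Theorem 3.1, its iterates satisfy (1.3) for some solution $p^*$ and some finite $k_0$.*

*Proof.* List all triples consisting of a scheme, a rational $t_0>0$, and a state $z_0$ from a fixed countable dense set. Run Algorithm 2.1 on these triples in turn. Abandon a run in its step $k$ if one of the following occurs:

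- an instruction is undefined;
- an update has length greater than $2^{-2^k}/N$;
- $F(p_{k+1})+2^{-2^k}I$ is not positive semidefinite.

The finite work of setting up a run can be spread over idle steps.

By Theorem 3.1, some triple with $Ct_0\le\frac12$ is never abandoned. Hence the algorithm eventually stays with one run. Its step $k$ moves the base point by at most $2^{-2^k}$. By completeness, the run converges to a point $p^*$, with $d(p_k,p^*)\le2\cdot2^{-2^k}$. The residual check gives $F(p^*)\succeq0$. ∎

### 4.2. Geodesically convex minimization

Consider the problem
$$\text{minimize }\varphi(p)\quad\text{subject to }f(p)\in K. \tag{4.1}$$
Its optimal value $\zeta^*$ is not known in advance, and Lagrange multipliers need not exist. Values of $\varphi$ now also count as evaluations.

**Theorem 4.2.** *For each $M$ and $n$, there is one algorithm with cost (2.6) per step and the following property. Suppose that $K$ is spectrahedral of order $n$, $f$ is analytic and $K$-concave on $M$, $\varphi$ is analytic and geodesically convex on $M$, and the minimum in (4.1) is attained. Then the iterates satisfy (1.3) for some minimizer $p^*$ and some finite $k_0$.*

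*Proof.* Put $F^\zeta=\operatorname{diag}(\zeta-\varphi,F)$. Give its first row the index $0$, with coordinate vector $\mathbf e$. Apply Section 3 to $F^{\zeta^*}$, whose solution set is the set of minimizers. Since the matrix is block diagonal, the adapted basis can be chosen to contain $\mathbf e$. By (3.1), $\zeta^*-\varphi=O(t^2)$ on $\Omega_t$, so $w_0\ge1$.

Append a real component $\zeta$ to the state, move it by addition, and form $F_z$ from $F^\zeta$. Give $\zeta-\zeta^*$ the weight $2w_0$. The middle factor in (3.5) gains the term $(\zeta-\zeta^*)\mathbf e\mathbf e^T$, so Lemmas 3.3 and 3.5 remain valid.

Lemma 3.4 changes only for $\tau=2w_0\ge2$, where $h$ gains a term $\dot\zeta\,\mathbf e\mathbf e^T$. Step 1 now gives
$$F_0(\chi(r))=e^{-r\xi}F_0(0)e^{-r\xi^T}-\dot\zeta\int_0^re^{-s\xi}\mathbf e\mathbf e^Te^{-s\xi^T}ds.$$
This is positive semidefinite when $r\dot\zeta\le0$. The polynomial $\chi$ therefore vanishes, and $\theta=0$. Then $\mathcal DF_0(0)+\dot\zeta\,\mathbf e\mathbf e^T=0$. Row $0$ of $F_0(0)$ is zero, so the $(0,0)$ entry gives $\dot\zeta=0$. Steps 2 and 3 and the proof of Theorem 3.1 now apply unchanged.

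It remains to discard runs that converge to feasible points which are not optimal. Add an integer $j_0$ to the data of a run, and keep the checks of Theorem 4.1. During each run, let a background process go through the pairs $(v,j)$ with
$$v\in\mathbb Q^m,\qquad \|R_0v\|\le2,\qquad j\ge j_0,$$
visiting each infinitely often and staying within the allowance (2.6) per step. If it examines $(v,j)$ in a step $k\ge j$, put $q=\exp_{p_0}(R_0v)$, and abandon the run when
$$F(q)+2^{-j}I\succeq0\quad\text{and}\quad\varphi(q)<\varphi(p_k)-1/j. \tag{4.2}$$

A run that is never abandoned has a feasible limit $\bar p$ with $d(p_0,\bar p)\le1$. If $\bar p$ were not optimal, convexity would give feasible points of smaller value arbitrarily near it. By the Hopf–Rinow theorem and density, some pair would then satisfy (4.2) for all large $k$. So $\bar p$ is optimal.

Conversely, take a run supplied by the extension of Theorem 3.1. By compactness and Lemma 2.1, there is $a>0$ such that the first condition in (4.2) implies $\varphi(q)\ge\zeta^*-O(2^{-aj})$. Also $\varphi(p_k)\le\zeta^*+O(2^{-2^j})$ for $k\ge j$. For large $j_0$, this run is never abandoned. ∎

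### 4.3. Polynomial data and semidefinite programming

**Corollary 4.1.** *Let $M=\mathbb R^m$, and assume the hypotheses of Theorem 4.1 or Theorem 4.2. Suppose that $F$, and $\varphi$ if present, are polynomial of degree at most $d\geq1$ and can be evaluated in $L$ arithmetic operations. Then the algorithm can be implemented with only $+,-,\times,/$ and comparisons, using*
$$(m+n)^{O(1)}\big(L+\log(2d)\big)$$
*of them per step.*

*Proof.* We use the degree bound in quantifier elimination [1, Theorem 14.16]. Suppose that a subset of the plane is defined by a formula with boundedly many quantifier blocks, $k$ quantified variables and degrees at most $D\ge2$. Then it can be described by signs of polynomials of degree at most $D'=D^{(k+1)^{O(1)}}$.

If this set is the graph of a function comparable to $t^a$, one of the nonzero polynomials vanishes at points of the graph with $t\to0$. Two of its monomials must have the same order there. So $a$ is a fraction with numerator and denominator at most $D'$.

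Apply this first to the maximal distance in (3.1), which bounds $\ell$, and then to the maxima in (3.2). We obtain an integer $Q$ with
$$\log Q\le(m+n)^{O(1)}\log(2d)$$
such that all the weights lie in $Q^{-1}\mathbb Z\cap[0,Q]$. By (2.4), the tests have $J\le2Q^2+2n+2$.

Restrict the search to schemes with these bounds, and to $C$ and $t_0$ that are $2Q$-th powers of rationals. The algorithm stores $s_k=t_k^{1/(2Q)}$, which satisfies $s_{k+1}=C^{1/(2Q)}s_k^2$. Every required power then has an integer exponent of size $(Q+m+n)^{O(1)}$ and is computed by repeated squaring. Finally, the exponential map is addition, and parallel transport is the identity. ∎

Taking $d=1$ gives the following result.

**Corollary 4.2.** *There is an algorithm in exact real arithmetic which, given any semidefinite program*
$$\min\Big\{c^Tx\ \Big|\ A_0+\sum_{j=1}^mx_jA_j\succeq0\Big\}$$
*of order $n$ whose minimum is attained, converges to a minimizer $x^*$. For every $0<\varepsilon<1/4$, it comes within distance $\varepsilon$ of $x^*$ after*
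$$C_1+(m+n)^{O(1)}\log\log(1/\varepsilon)$$
*arithmetic operations and comparisons, where $C_1$ depends on the instance but not on $\varepsilon$. Strict feasibility, strict complementarity, uniqueness and a zero duality gap are not required.*
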